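\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\title{Exact Regret and Violation of Thompson Sampling\\
for Linearly Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bernoulli multi-armed bandits in which reward is maximized while the
success rate must stay above a threshold. For this problem, Saxena, Gonzalez and
Jald\'en proposed the Thompson Sampling algorithm LinConTS. They bounded its regret
and its constraint violation by a logarithmic term plus a term of order $\sqrt T$.
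We remove the $\sqrt T$ term without changing the algorithm, and we determine the
expected regret and violation up to an additive constant. For every Beta prior,
each is an explicit combination of $\log T$ and $\log\log T$. A matching lower
bound shows that with the Jeffreys prior, LinConTS attains an optimal trade-off
between the two $\log T$ coefficients on every non-degenerate instance. No other
Beta prior has this property. We also show that both quantities are of order
$\sqrt T$ if positive parts are taken before the expectation, and we find the
constants.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a player chooses one arm in each of $T$ rounds and
learns only from the outcomes of the chosen arms. Many applications add a
requirement on how often these outcomes are successes. Two examples motivate the
model of Saxena, Gonzalez and Jald\'en~\cite{sgj}. A web page earns more from some
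links than from others, but has to maintain its click-through rate. A wireless
transmitter gains throughput at high data rates, but has to deliver a given
fraction of its packets. In both cases, the best policy typically mixes two arms.

The algorithm LinConTS~\cite{sgj} adapts Thompson Sampling (TS) to this model. In
each round, it solves a linear program (LP) whose coefficients are posterior
samples. The main theorems of~\cite{sgj} bound the contribution of the suboptimal
arms to regret and violation by $O(\log T)$, and that of the two optimal arms by
$O(\sqrt T)$. The first version of that paper claimed $O(\log T)$ for the optimal
arms too, but the claim was withdrawn~\cite[footnote~1]{sgj}. Other algorithms have
logarithmic regret in related models with unknown constraints, although their
constants are not known to be optimal (Section~\ref{sec:related}).

In this paper, we prove the logarithmic rate and compute every unbounded term.
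Let $\mu_i$ and $r_i$ be the success probability and reward value of arm $i$, and
let arms $1$ and $2$ be optimal. For LinConTS as published, the coefficients of
$\log T$ in the expected regret and the expected violation are
\[
\sum_{i\in\cS}\frac{r_i(\xi_i-\mu_i)}{d(\mu_i,\xi_i)}-\lambda(1-\mu_1-\mu_2)
\qquad\text{and}\qquad
\sum_{i\in\cS}\frac{\xi_i-\mu_i}{d(\mu_i,\xi_i)}+(1-\mu_1-\mu_2).
\]
Here $\xi_i$ is the mean at which arm $i$ would become optimal, $\cS$ is the set of
suboptimal arms with $\xi_i<1$, $d$ is the Bernoulli relative entropy, and
$\lambda$ is the Lagrange multiplier of the constraint. The term $1-\mu_1-\mu_2$ is
a bias in the mixture of the optimal arms. It vanishes on all instances when the
uniform prior is replaced by the Jeffreys prior. After that change, no consistent
policy can lower one coefficient without raising the other.

\emph{Proof technique:} We show that, outside a set of rounds of bounded expected
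size, the sampled LP is tight and uses at most one suboptimal arm. The violation is
then the total amount by which the samples of the played arms exceed their true
means. A suboptimal arm is played when its sample lies just above $\xi_i$, and we
count these plays with a potential function. For an optimal arm, summing absolute
estimation errors would cost $\sqrt T$. We instead sum the signed errors over the
arm's own play count. Their random part has mean zero up to any fixed count, and
replacing the actual count by a fixed one costs only $O(1)$.

\section{Problem Formulation}

There are $N$ arms. A play of arm $i$ succeeds with unknown probability
$\mu_i\in[0,1]$, independently of all other plays, and a success earns the known
value $r_i\in(0,1]$. Given a threshold $\eta$ and a vector $\theta\in[0,1]^N$, let
\[
LP(\theta):\quad\text{maximize }\sum_i x_ir_i\theta_i
\text{ over probability vectors $x$ with } x\cdot\theta\ge\eta .
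\]
We write $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and $[v]_+=\max\{v,0\}$.

\emph{Assumptions:} We call $\mu$ \emph{admissible} if the arms can be numbered so
that $0<\mu_1<\eta<\mu_2\le1$, $r_1\mu_1>r_2\mu_2$, and the quantities
\begin{equation}\label{eq:dual}
\lambda=\frac{r_1\mu_1-r_2\mu_2}{\mu_2-\mu_1},\qquad
\nu=(r_1+\lambda)\mu_1=(r_2+\lambda)\mu_2,\qquad
\xi_i=\frac{\nu}{r_i+\lambda}
\end{equation}
satisfy $\xi_i>\mu_i$ and $\xi_i\ne1$ for all $i\ge3$. The player does not know the
numbering. This is the non-degenerate setting of~\cite{sgj}, whose analysis uses
finite values of $d(\mu_i,\xi_i)$ and hence $\xi_i<1$. We also allow $\xi_i>1$, and
put $\cS=\{i\ge3:\xi_i<1\}$. The index $a$ always denotes one of the arms $1,2$.

\emph{Stationary optimal policy:} Let $r^*=\nu-\lambda\eta$, and let
$\psi_i=(r_i+\lambda)(\xi_i-\mu_i)>0$ for $i\ge3$. Every probability vector $x$
satisfies
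\begin{equation}\label{eq:lagr}
\Big(r^*-\sum_ix_ir_i\mu_i\Big)+\lambda\,(\eta-x\cdot\mu)=\sum_{i\ge3}\psi_ix_i .
\end{equation}
Hence $LP(\mu)$ has value $r^*$. With $D=\mu_2-\mu_1$, its unique solution is
$x_1^*=(\mu_2-\eta)/D$, $x_2^*=(\eta-\mu_1)/D$.

\emph{Regret and violation:} In round $t$, the arm $i(t)$ is drawn from a
probability vector $x_t$. Let $k_i(t)$ be the number of plays of arm $i$ before
round $t$, and define
\[
\widehat R(T)=\sum_{t=1}^T\Big(r^*-\sum_ix_{i,t}r_i\mu_i\Big),\qquad
\widehat V(T)=\sum_{t=1}^T(\eta-x_t\cdot\mu).
\]
With $\Delta_i=r^*-r_i\mu_i$, their expectations are
\[
R(T)=\sum_i\Delta_i\,\E k_i(T+1),\qquad V(T)=\sum_i(\eta-\mu_i)\,\E k_i(T+1).
\]
The proofs in~\cite{sgj} concern $[R(T)]_+$ and $[V(T)]_+$. Theorem~1 there states
that, for $\gamma\in(0,1]$,
\begin{equation}\label{eq:old}
[R(T)]_+\le\sum_{i\ge3}\frac{(1+\gamma)^2[\Delta_i]_+}{d(\mu_i,\xi_i)}\log T
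+18\max_i[\Delta_i]_+\sqrt{2T\log2}+O(N/\gamma^2).
\end{equation}
Theorem~2 there is the same bound for $[V(T)]_+$, with $\eta-\mu_i$ in place of
$\Delta_i$. That paper also identifies these metrics with $\E[\widehat R(T)]_+$ and
$\E[\widehat V(T)]_+$, where the positive part is taken first. The two versions
differ, and we determine both.

\section{Algorithm and Finite-Time Analysis}

\subsection{LinConTS}

Algorithm~\ref{alg} is LinConTS with a $\mathrm{Beta}(\alpha,\beta)$ prior, where
$\alpha,\beta>0$. The algorithm of~\cite{sgj} is the case $\alpha=\beta=1$. The
Jeffreys prior is the case $\alpha=\beta=\frac12$.

\begin{algorithm}[ht]
\caption{LinConTS~\cite{sgj} with prior $\mathrm{Beta}(\alpha,\beta)$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Let $S_i$ be the number of successes of arm $i$ so far.
\STATE Draw $\theta_{i,t}\sim\mathrm{Beta}(\alpha+S_i,\beta+k_i(t)-S_i)$
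independently for all $i$.
\STATE If $t<N$, let $x_t$ be the point mass at arm $t$. Otherwise let $x_t$ solve
$LP(\theta_t)$, or be uniform if this LP is infeasible.
\STATE Play $i(t)\sim x_t$ and observe its outcome $X_t\in\{0,1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret and Violation Bounds}

Throughout, $\mu$ is admissible and $T\ge3$. The positive constants $c,C$, and those
implied by $O(\cdot)$ and $\asymp$, depend only on the instance and the prior. They
may change from line to line. Define
\[
b=2\alpha-1-(\alpha+\beta-1)(\mu_1+\mu_2),
\]
and, for $i\in\cS$,
\[
n_i(T)=\frac{\log T-\rho_i\log\log T}{d(\mu_i,\xi_i)},\qquad
\rho_i=\begin{cases}1/2&\text{if }\mu_i>0,\\1-\alpha&\text{if }\mu_i=0,\end{cases}
\qquad \kappa_i=\frac{\xi_i(1-\xi_i)}{\xi_i-\mu_i}.
\]

\begin{theorem}\label{thm:R}
The expected regret of LinConTS is
\[
R(T)=\sum_{i\in\cS}\Big(r_i(\xi_i-\mu_i)\,n_i(T)-\lambda\kappa_i\log\log T\Big)
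-\lambda b\log T+O(1).
\]
\end{theorem}

\begin{theorem}\label{thm:V}
The expected violation of LinConTS is
\[
V(T)=\sum_{i\in\cS}\Big((\xi_i-\mu_i)\,n_i(T)+\kappa_i\log\log T\Big)+b\log T+O(1).
\]
\end{theorem}

In particular, $[R(T)]_+$ and $[V(T)]_+$ are $O(\log T)$. To compare with other
policies, fix $r$ and $\eta$. Call a policy \emph{consistent} if, for every
admissible $\mu$,
\[
[R(T)]_++[V(T)]_+=o(T^\gamma)\ \text{ for all }\gamma>0,
\qquad
\Big[\eta-\frac1T\sum_{t\le T}\mu_{i(t)}\Big]_+\to0\ \text{ in probability}.
\]
The second condition asks that the constraint hold within a typical run, and not
merely on average over runs. Let
$\Gamma=\sum_{i\in\cS}\psi_i/d(\mu_i,\xi_i)$.

\begin{theorem}\label{thm:opt}
Every consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{R(T)+\lambda V(T)}{\log T}\ge\Gamma .
\]
LinConTS is consistent for every Beta prior. It satisfies
$[R(T)]_++\lambda[V(T)]_+=\Gamma\log T+o(\log T)$ on all admissible instances if and
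only if $\alpha=\beta=\frac12$.
\end{theorem}

The last theorem treats the other version of the metrics. Let
$\sigma^2=\sum_a x_a^*\mu_a(1-\mu_a)$.

\begin{theorem}\label{thm:clt}
For LinConTS with any Beta prior, $\widehat V(T)/\sqrt T$ converges in distribution
to a centered normal law with variance $2\sigma^2$. Moreover,
\[
\E[\widehat V(T)]_+\sim\sigma\sqrt{T/\pi},\qquad
\E[\widehat R(T)]_+\sim\lambda\sigma\sqrt{T/\pi}.
\]
\end{theorem}

\subsection{LP Perturbation Analysis}

\emph{Optimal arms:} We first consider samples that may be far from the true means.

\begin{lemma}\label{lem:global}
The following holds for all sufficiently small $\epsilon>0$. If
$\theta_a\ge\mu_a-\epsilon$ for $a=1,2$, then $LP(\theta)$ is feasible. Each
solution either gives mass more than $\epsilon$ to
$\{i:\theta_i>\mu_i+\epsilon\}$, or has $x_1,x_2\ge\epsilon$.
\end{lemma}

\begin{proof}
Here $C$ does not depend on $\epsilon$. Moving mass $\epsilon/D$ from arm $1$ to arm
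$2$ in $x^*$ gives a feasible point of $LP(\theta)$ with value at least
$r^*-C\epsilon$. Let $x$ be a solution for which the first alternative fails. Then
$\sum_ix_i[\theta_i-\mu_i]_+\le2\epsilon$, so both terms on the left
of~\eqref{eq:lagr} are at most $C\epsilon$. The right side is nonnegative. It follows
that $\sum_{i\ge3}x_i\le C\epsilon$ and $|\eta-x\cdot\mu|\le C\epsilon$. Hence
$|x_a-x_a^*|\le C\epsilon$, and $x_a\ge\epsilon$ for small $\epsilon$.
\end{proof}

\emph{Suboptimal arms:} Fix a compact neighborhood $\cN$ of $(\mu_1,\mu_2)$ in
$[0,1]^2$ on which $0<\theta_1<\eta<\theta_2$ and $r_1\theta_1>r_2\theta_2$. For
$(\theta_1,\theta_2)\in\cN$, define $\lambda(\theta),\nu(\theta),\xi_i(\theta)$
by~\eqref{eq:dual} with $\theta$ in place of $\mu$. For $i\ge3$, put
$u_i=\theta_i-\xi_i(\theta)$, and call arm $i$ a \emph{challenger} if $u_i>0$.

A mixture $x$ is \emph{tight} if $x\cdot\theta=\eta$. The \emph{partner} of arm $i$
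is arm $2$ if $\theta_i\le\eta$, and arm $1$ otherwise. In the tight mixture of arm
$i$ and its partner, arm $i$ has weight $\omega(\theta_i)$, where
\[
\omega(v)=\frac{\theta_2-\eta}{\theta_2-v}\ \text{ for }v\le\eta,\qquad
\omega(v)=\frac{\eta-\theta_1}{v-\theta_1}\ \text{ for }v\ge\eta .
\]
Uniformly over $\cN$, this function is Lipschitz on $[0,1]$ and satisfies
$c\le\omega\le1$.

\begin{lemma}\label{lem:local}
Let $(\theta_1,\theta_2)\in\cN$, and let $x$ solve $LP(\theta)$.
\begin{enumerate}
\item[(a)] If $u_i<0$ for all $i\ge3$, then $x$ is the tight mixture of arms $1$ and $2$.
\item[(b)] If there is a challenger, then $x$ gives total mass at least $c$ to the
challengers.
\item[(c)] For each $\epsilon>0$ there is $\delta>0$, independent of $\theta$, with
the following property. If $0<u_i\le\delta$ and $u_j\le-\epsilon$ for all other
$j\ge3$, then $x$ is the tight mixture of arm $i$ and its partner.
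\end{enumerate}
\end{lemma}

\begin{proof}
As in~\eqref{eq:lagr}, the objective equals $\nu(\theta)-\lambda(\theta)\eta+\Phi(x)$,
where
\[
\Phi(x)=\sum_{i\ge3}(r_i+\lambda(\theta))u_ix_i-\lambda(\theta)(x\cdot\theta-\eta).
\]
This gives (a). For (b), let $U=\max_iu_i>0$. The tight mixture of a maximizing arm
and its partner has $\Phi\ge cU$. Therefore
$cU\le\Phi(x)\le CU\sum_{i:u_i>0}x_i$.

For (c), let $P_j=(\theta_j,r_j\theta_j)$, and let $\ell$ be the line through $P_1$
and $P_2$. For $j\ge3$, the point $P_j$ has signed height
$(r_j+\lambda(\theta))u_j$ above $\ell$. Let $a$ be the partner of $i$, and let
$\ell'$ be the line through $P_i$ and $P_a$. Since $|\theta_i-\theta_a|\ge c$, the
two lines differ by at most $C\delta$ on $[0,1]$. For small $\delta$, the line
$\ell'$ thus has negative slope and passes strictly above $P_j$ for
$j\notin\{1,2,i\}$. It also passes strictly above $P_{3-a}$, because $\theta_{3-a}$
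and $\theta_i$ lie on the same side of $\theta_a$. So a feasible $x$ has value at
most $\ell'(x\cdot\theta)\le\ell'(\eta)$, with equality exactly for the stated
mixture.
\end{proof}

\subsection{Arm Selection Bounds}

\textbf{Definition 1:} We generate the outcome sequence of every arm in advance, and
let $\cT$ be the $\sigma$-field of these sequences. The mean of the first $n$
outcomes of arm $i$ is $\hat\mu_{i,n}$, with $\hat\mu_{i,0}=0$, and
$Z_{i,n}=n(\hat\mu_{i,n}-\mu_i)$. The history before round $t$ is $\cF_{t-1}$. We put
$\cG_t=\cF_{t-1}\vee\cT$ and $\cH_t=\cG_t\vee\sigma(\theta_{1,t},\theta_{2,t})$.
Given $\cG_t$, the samples $\theta_{i,t}$ are still independent with their posterior
laws. Their means are denoted by $m_{i,t}$.

\medskip\noindent
\textbf{Definition 2:} Fix $\epsilon>0$ so small that Lemma~\ref{lem:global} holds,
that $\epsilon<\mu_i$ whenever $\mu_i>0$, and that $\xi_i\ge\mu_i+3\epsilon$ and
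$|\xi_i-1|\ge2\epsilon$ for $i\ge3$. Take $\delta$ from Lemma~\ref{lem:local}(c).
Fix an integer $n_0\ge4(\alpha+\beta)/\epsilon$ with $2e^{-n_0\epsilon^2/2}\le\frac12$.
Let $L$ be the least integer $L\ge n_0$ such that
$|\hat\mu_{i,n}-\mu_i|\le\epsilon/4$ for all $i$ and all $n\ge L$. Arm $i$ is
\emph{saturated} in round $t$ if $k_i(t)\ge L$. Unsaturated arms are played at most
$NL$ times in total.

\medskip\noindent
\textbf{Definition 3:} Let $w_t=\sum_a(|\theta_{a,t}-\mu_a|+|m_{a,t}-\mu_a|)$. Put
$G_t=\{w_t\le t^{-1/3}\}$ for $t\ge t_0$, and $G_t=\emptyset$ for $t<t_0$. The
constant $t_0\ge N$ is chosen so that, on $G_t$, we have
$(\theta_{1,t},\theta_{2,t})\in\cN$ and
$|\xi_i(\theta_t)-\xi_i|\le Ct^{-1/3}\le\epsilon$ for $i\ge3$. On $G_t$, we write
$\xi_{i,t},u_{i,t},\omega_t$ for the quantities defined by $\theta_t$, and set
$q_{i,t}=\Pr(u_{i,t}>0\mid\cH_t)$. Then
$\xi_{i,t}\in[\mu_i+2\epsilon,1-\epsilon]$ for $i\in\cS$, and $u_{i,t}\le-\epsilon$
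for all other $i\ge3$.

\medskip\noindent
\textbf{Definition 4:} Let $A_t\in\cH_t$ be the event that $G_t$ holds and
$q_{i,t}\le\frac12$ for all $i\ge3$. Round $t$ is \emph{simple} if $A_t$ holds and
$\theta_t$ satisfies the hypothesis of Lemma~\ref{lem:local}(a) or (c). In a simple
round, $x_t$ is tight, and for $i\ge3$ the weight $x_{i,t}$ equals
\[
\tilde x_{i,t}:=\1_{A_t}\,\1\{u_{i,t}>0\}\,\omega_t(\theta_{i,t}).
\]

We use two known inequalities. The first is the maximal form of Hoeffding's
inequality~\cite{hoeffding},
\begin{equation}\label{eq:hoef}
\Pr\Big(\sup_{n'\ge n}|\hat\mu_{i,n'}-\mu_i|>s\Big)\le2e^{-2ns^2}.
\end{equation}
It shows that $L$ has an exponential tail. Second, a $\mathrm{Beta}(\alpha',\beta')$
variable is sub-Gaussian with variance proxy $1/(4(\alpha'+\beta'+1))$~\cite{marchal}.
Hence
\begin{equation}\label{eq:subg}
\Pr(|\theta_{i,t}-m_{i,t}|>s\mid\cG_t)\le2e^{-2k_i(t)s^2}.
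\end{equation}
After $n$ plays, the posterior and empirical means differ by at most
$(\alpha+\beta)/n$. A saturated arm therefore satisfies
\begin{equation}\label{eq:sat}
\Pr(|\theta_{i,t}-\mu_i|>\epsilon\mid\cG_t)\le2e^{-k_i(t)\epsilon^2/2}\le\tfrac12 .
\end{equation}

The analysis rests on five lemmas. The first describes the posterior tail.

\begin{lemma}\label{lem:beta}
Let $\theta$ have the posterior law of arm $i$ after $n$ outcomes. Write
$\hat\mu=\hat\mu_{i,n}$, $Q(z)=Q_{i,n}(z)=\Pr(\theta>z\mid\cT)$ and
$K=\max\{1,\alpha,\beta\}$.
\begin{enumerate}
\item[(a)] For $z\in(0,1)$, we have
$Q(z)\ge c\big(\frac{1-z}{n+2}\big)^Ke^{-nd(\hat\mu,z)}$.
\item[(b)] If $i\in\cS$, $n\ge L$, $z\in[\mu_i+2\epsilon,1-\epsilon]$ and $s\ge0$, then
\begin{gather*}
Q(z)\asymp n^{-\rho_i}e^{-nd(\hat\mu,z)},\qquad Q(z+s)\le e^{-n\epsilon s}Q(z),\\
\E\big([\theta-z]_+\mid\cT\big)=Q(z)\Big(\frac{z(1-z)}{n(z-\hat\mu)}+O(n^{-2})\Big).
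\end{gather*}
\end{enumerate}
\end{lemma}

The second shows that both optimal arms are played at a linear rate, with a summable
failure probability.

\begin{lemma}\label{lem:linear}
There are $p>1$ and $0<c_0\le\min_ax_a^*$ such that
$\Pr(\min_ak_a(t)<c_0t)\le Ct^{-p}$. Moreover, $\E w_t^2\le C/t$ and
$\Pr(G_t^c)\le Ct^{-p}$.
\end{lemma}

Both are proved in Appendix~A. The next lemma separates the suboptimal arms from one
another, and the one after it evaluates each of them. They are proved in Appendix~B.

\begin{lemma}\label{lem:simple}
The expected number of rounds $t\ge1$ that are not simple is finite. On $A_t$, we have
$\Pr(i(t)=i\mid\cH_t)\ge c\,q_{i,t}$ for all $i\ge3$.
\end{lemma}

\begin{lemma}\label{lem:sub}
If $i\ge3$ and $i\notin\cS$, then $\E k_i(T+1)=O(1)$. If $i\in\cS$, then
\[
\E k_i(T+1)=n_i(T)+O(1),\qquad
\sum_{t\le T}\E[x_{i,t}(\theta_{i,t}-\xi_i)]=\kappa_i\log\log T+O(1).
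\]
\end{lemma}

The last lemma replaces the $\sqrt T$ term in~\eqref{eq:old}. It is proved in
Appendix~C.

\begin{lemma}\label{lem:optimal}
We have $\E|k_a(T+1)-x_a^*T|=O(\sqrt T)$ for $a=1,2$, and
\[
\sum_{t\le T}\sum_a\E[x_{a,t}(\theta_{a,t}-\mu_a)]=b\log T+O(1).
\]
\end{lemma}

\subsection{Proof of Regret and Violation Bounds}

\textbf{Proof of Theorems~\ref{thm:R} and~\ref{thm:V}:} In a simple round,
$\eta=x_t\cdot\theta_t$. By Lemma~\ref{lem:simple},
\[
V(T)=\sum_i\sum_{t\le T}\E[x_{i,t}(\theta_{i,t}-\mu_i)]+O(1).
\]
Arms $1$ and $2$ contribute $b\log T+O(1)$ by Lemma~\ref{lem:optimal}. For
$i\in\cS$, write $\theta_{i,t}-\mu_i=(\xi_i-\mu_i)+(\theta_{i,t}-\xi_i)$. By
Lemma~\ref{lem:sub}, this arm contributes
$(\xi_i-\mu_i)n_i(T)+\kappa_i\log\log T+O(1)$, and each remaining arm contributes
$O(1)$. This proves Theorem~\ref{thm:V}. Summing~\eqref{eq:lagr} over the rounds gives
\begin{equation}\label{eq:sum}
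R(T)+\lambda V(T)=\sum_{i\ge3}\psi_i\,\E k_i(T+1).
\end{equation}
Theorem~\ref{thm:R} follows, since $\psi_i-\lambda(\xi_i-\mu_i)=r_i(\xi_i-\mu_i)$.\qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:opt}:} We use the change of measure of Lai and
Robbins~\cite{lr}, in the form given in~\cite{gms}. If $\mu$ and $\mu'$ differ only
in arm $i$, then every event $F$ determined by the first $T$ rounds satisfies
\begin{equation}\label{eq:com}
\E_\mu k_i(T+1)\,d(\mu_i,\mu_i')\ge d\big({\Pr}_\mu(F),{\Pr}_{\mu'}(F)\big)
\ge{\Pr}_\mu(F)\log\frac1{{\Pr}_{\mu'}(F)}-\log2 .
\end{equation}

Consider a consistent policy. By~\eqref{eq:sum}, on every admissible instance each
suboptimal arm has $o(T^\gamma)$ expected plays. Let
$v_T=\eta-T^{-1}\sum_{t\le T}\mu_{i(t)}$. Consistency gives $\E[v_T]_+\to0$, and
\eqref{eq:sum} gives $\lambda\E v_T\ge-R(T)/T\ge-o(1)$. Thus $\E|v_T|\to0$, and
$k_a(T+1)/T\to x_a^*$ in probability.

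Fix $i\in\cS$. Obtain $\mu'$ by raising $\mu_i$ to $\xi_i+h$, where $h>0$ is small
and $\xi_i+h\ne\eta$. Apply the proof of Lemma~\ref{lem:local}(c) to $\theta=\mu'$.
It shows that the optimal pair for $\mu'$ consists of $i$ and its partner $a$, that
the multiplier is positive, and that all other arms are strictly below their
thresholds. The threshold of arm $3-a$ is slightly larger than $\mu_{3-a}$, and the
other thresholds are close to their old values. None equals $1$, so $\mu'$ is
admissible.

Take $F=\{k_{3-a}(T+1)\ge x^*_{3-a}T/2\}$. Then $\Pr_\mu(F)\to1$, while
$\Pr_{\mu'}(F)=o(T^{\gamma-1})$ by Markov's inequality. Insert this
in~\eqref{eq:com}, and let first $T\to\infty$ and then $\gamma,h\to0$. We obtain
$\liminf\E k_i(T+1)/\log T\ge1/d(\mu_i,\xi_i)$. The lower bound follows
from~\eqref{eq:sum}.

LinConTS is consistent by Theorems~\ref{thm:R} and~\ref{thm:V} and
Lemma~\ref{lem:optimal}. If $\alpha=\beta=\frac12$, then $b=0$. Both $\log T$
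coefficients are then nonnegative, and their weighted sum is $\Gamma$. For any other
Beta prior, $b$ is a nonzero affine function of $\mu_1+\mu_2$. So $b\ne0$ on some
admissible two-armed instance. On that instance $\Gamma=0$, but
$[R(T)]_++\lambda[V(T)]_+=\lambda|b|\log T+O(1)$.\qed

\medskip
Theorem~\ref{thm:clt} is proved in Appendix~D.

\section{Related Work}\label{sec:related}

The model, the algorithm and the dual thresholds $\xi_i$ are due to Saxena, Gonzalez
and Jald\'en~\cite{sgj}. Our proofs do not use their lemmas. Other analyses of TS with
an LP subroutine give bounds of order $\sqrt T$, up to logarithmic factors, for
revenue management~\cite{ferreira} and for linear bandits~\cite{colts}. For general
stochastic constraints, Liu et al.~\cite{liu} obtain $\widetilde O(\sqrt T)$ regret
with eventually zero violation. Ben Yahmed~\cite{benyahmed} recently obtained
$O(\log T)$ regret with $\widetilde O(\sqrt T)$ violation for an optimistic LP
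algorithm in a contextual model.

Logarithmic regret is known for bandits with knapsacks and their
variants~\cite{flajolet,sankararaman,li,kumar,elumar}, using algorithms based on
confidence bounds. These works enforce a budget on every run, which is a stronger
requirement than ours, and they do not identify the optimal constant. Burnetas,
Kanavetas and Katehakis~\cite{burnetas} find the optimal constant when the costs are
known. Our $\Gamma$ is the analogue of their constant, and decompositions
like~\eqref{eq:sum} appear in~\cite{burnetas,li}. With known costs the mixing weights
need not be learned, so the bias $b$ does not arise. Chen, Gangrade and
Saligrama~\cite{chen} prove logarithmic bounds against the best single safe arm.

From unconstrained TS, we borrow the ideas of saturated arms~\cite{ag12}, of moments
of inverse posterior tail probabilities~\cite{ag13}, and of first showing that
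optimal arms are played often~\cite{kkm}. TS with the Jeffreys prior is analyzed
in~\cite{korda}. Honda and Takemura showed that the optimality of TS can depend on
the prior in Gaussian bandits~\cite{ht14}, and obtained a negative $\log\log T$ term
for an unconstrained index policy~\cite{ht15}. Theorem~\ref{thm:clt} parallels the
central limit theorems for response-adaptive designs~\cite{hu}, and uses the same
kind of martingale linearization.

\section{Numerical Examples}

The numbers in this section are evaluations of the formulas above, not simulations.
Take $\eta=0.5$, $\mu=(0.2,0.6)$ and $r=(1,0.25)$, so that $\lambda=0.125$. With the
uniform prior, $V(T)=0.2\log T+O(1)$, although there is no suboptimal arm. With the
Jeffreys prior, regret and violation are both bounded. Now add an arm with
$\mu_3=0.3$ and $r_3=0.325$, so that $\xi_3=0.5$. Under the Jeffreys prior, the
$\log T$ coefficients of regret and violation become approximately $0.79$ and $2.43$.

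Next take $\eta=0.5$, $\mu=(0.49,0.51)$ and $r=(1,0.5)$. By Theorem~\ref{thm:clt},
$\E[\widehat V(T)]_+/\sqrt T$ tends to approximately $0.282$. The coefficient of
$\sqrt T$ in the violation bound of~\cite{sgj} is approximately $0.212$. That bound
can therefore hold in general only with the positive part outside the expectation,
which is the version sharpened by Theorems~\ref{thm:R} and~\ref{thm:V}.

\section{Conclusions and Further Work}

We have determined the expected regret and violation of LinConTS up to bounded terms.
The two optimal arms contribute a logarithmic bias. The Jeffreys prior cancels this
bias and makes the algorithm asymptotically optimal in the sense of
Theorem~\ref{thm:opt}.

The bounded terms depend on the instance. We have not optimized them, and our proof
loses factors that are exponential in $N$. Useful estimates at short horizons would
need a finer argument. We have also not treated degenerate instances, the boundary
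case $\xi_i=1$, or several constraints.

\begin{thebibliography}{99}\small
\bibitem{ag12} S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the
multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem{ag13} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson
sampling. \emph{AISTATS}, 2013.
\bibitem{benyahmed} A.~Ben Yahmed. Improved regret bounds for stochastic contextual
bandits with general constraints. arXiv:2612.35010, 2026.
\bibitem{burnetas} A.~N. Burnetas, O.~Kanavetas and M.~N. Katehakis. Asymptotically
optimal multi-armed bandit policies under a cost constraint. arXiv:1509.02857, 2015.
\bibitem{chen} T.~Chen, A.~Gangrade and V.~Saligrama. Strategies for safe multi-armed
bandits with logarithmic regret and risk. arXiv:2204.00706, 2022.
\bibitem{elumar} E.~C. Elumar, C.~Tekin and O.~Ya\u{g}an. Bandits with anytime
knapsacks. arXiv:2501.18560, 2025.
\bibitem{ferreira} K.~J. Ferreira, D.~Simchi-Levi and H.~Wang. Online network revenue
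management using Thompson sampling. \emph{Operations Research} 66(6), 2018.
\bibitem{flajolet} A.~Flajolet and P.~Jaillet. Logarithmic regret bounds for bandits
with knapsacks. arXiv:1510.01800, 2015.
\bibitem{colts} A.~Gangrade and V.~Saligrama. Constrained linear Thompson sampling.
arXiv:2503.02043, 2025.
\bibitem{gms} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the
true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44(2), 2019.
\bibitem{hall} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{ht14} J.~Honda and A.~Takemura. Optimality of Thompson sampling for Gaussian
bandits depends on priors. \emph{AISTATS}, 2014.
\bibitem{ht15} J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit
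algorithm for semi-bounded rewards. \emph{JMLR} 16, 2015.
\bibitem{hu} F.~Hu and L.-X. Zhang. Asymptotic properties of doubly adaptive biased
coin designs for multitreatment clinical trials. \emph{Ann. Statist.} 32(1), 2004.
\bibitem{kkm} E.~Kaufmann, N.~Korda and R.~Munos. Thompson sampling: an asymptotically
optimal finite-time analysis. \emph{ALT}, 2012.
\bibitem{korda} N.~Korda, E.~Kaufmann and R.~Munos. Thompson sampling for
1-dimensional exponential family bandits. \emph{NeurIPS}, 2013.
\bibitem{kumar} R.~Kumar and R.~Kleinberg. Non-monotonic resource utilization in the
bandits with knapsacks problem. \emph{NeurIPS}, 2022.
\bibitem{lr} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation
rules. \emph{Adv. Appl. Math.} 6(1), 1985.
\bibitem{li} X.~Li, C.~Sun and Y.~Ye. The symmetry between arms and knapsacks: a
primal-dual approach for bandits with knapsacks. arXiv:2102.06385, 2021.
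\bibitem{liu} X.~Liu, B.~Li, P.~Shi and L.~Ying. An efficient pessimistic-optimistic
algorithm for stochastic linear bandits with general constraints. arXiv:2102.05295, 2021.
\bibitem{marchal} O.~Marchal and J.~Arbel. On the sub-Gaussianity of the Beta and
Dirichlet distributions. \emph{Electron. Commun. Probab.} 22, 2017.
\bibitem{sankararaman} K.~A. Sankararaman and A.~Slivkins. Bandits with knapsacks
beyond the worst case. \emph{NeurIPS}, 2021.
\bibitem{sgj} V.~Saxena, J.~E. Gonzalez and J.~Jald\'en. Thompson sampling for
linearly constrained bandits. \emph{AISTATS}, 2020. Revised version, arXiv:2004.09258.
\end{thebibliography}

\section*{Appendix A}

\textbf{Proof of Lemma~\ref{lem:beta}.} All expectations here are conditional on
$\cT$. Let $\Lambda(v)=v^{n\hat\mu}(1-v)^{n-n\hat\mu}$ be the likelihood, so that
$\Lambda(z)/\Lambda(\hat\mu)=e^{-nd(\hat\mu,z)}$.

(a) The prior density is at least $c\min\{v,1-v\}^{K-1}$. Integrating over the middle
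half of an interval shows that every interval of length $l$ in $[0,1]$ has prior mass
at least $cl^K$. For $z<v<z+\frac{1-z}{n+2}$, we have
$\Lambda(v)\ge(1-\frac1{n+2})^n\Lambda(z)\ge\Lambda(z)/e$. The normalizing constant
of the posterior is at most $\Lambda(\hat\mu)$. These facts give (a).

(b) Let $f$ be the posterior density, $m$ its mean, and $\bar n=n+\alpha+\beta$. Note
that $z-m\ge\epsilon$. Differentiation gives $(v(1-v)f(v))'=-\bar n(v-m)f(v)$.
Integrating over $(z,1)$ against $1$ and against $v-z$, we get
\begin{align}
\bar n\,\E[(\theta-m)\1\{\theta>z\}]&=z(1-z)f(z),\label{eq:stein1}\\
\bar n\,\E\big[(\theta-m)[\theta-z]_+\big]&=\E[\theta(1-\theta)\1\{\theta>z\}].
\label{eq:stein2}
\end{align}
By~\eqref{eq:stein1}, $Q(z)\asymp f(z)/n$. If $\mu_i>0$, then $\hat\mu$ is bounded
away from $0$ and $1$. Stirling's formula then gives
$\mathrm B(\alpha+n\hat\mu,\beta+n-n\hat\mu)\asymp n^{-1/2}\Lambda(\hat\mu)$ for the
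Beta function $\mathrm B$. If $\mu_i=0$, then $\hat\mu=0$ and
$\mathrm B(\alpha,\beta+n)\asymp n^{-\alpha}$. In both cases
$f(z)\asymp n^{1-\rho_i}e^{-nd(\hat\mu,z)}$, which proves the first claim.

Applied at any $z'\in[z,1)$, identity~\eqref{eq:stein1} gives
$-Q'(z')=f(z')\ge n\epsilon Q(z')$. This proves the second claim. It also implies
\begin{equation}\label{eq:moments}
\E[\theta-z]_+\le CQ(z)/n,\qquad \E[\theta-z]_+^2\le CQ(z)/n^2 .
\end{equation}
Hence~\eqref{eq:stein2} becomes
$\bar n(z-m)\E[\theta-z]_+=z(1-z)Q(z)+O(Q(z)/n)$. Since
$\bar n(z-m)=n(z-\hat\mu)+O(1)$, the third claim follows.\qed

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:linear}.}
\emph{Step 1: a moment bound.} Fix $a$, put $z=\mu_a-\epsilon\in(0,1)$, and let
$Y_a=\sup_n1/Q_{a,n}(z)$. We show that $\E Y_a^{p'}<\infty$ for some $p'>1$. There
are finitely many posteriors with $n<n_0$. If $n\ge n_0$ and
$\hat\mu_{a,n}\ge\mu_a-\epsilon/4$, then $Q_{a,n}(z)\ge\frac12$ by the sub-Gaussian
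bound. Thus
\[
Y_a^{p'}\le C+\sum_{n\ge n_0}Q_{a,n}(z)^{-p'}\,\1\{\hat\mu_{a,n}<\mu_a-\epsilon/4\}.
\]
The event $z\le\hat\mu_{a,n}<\mu_a-\epsilon/4$ has probability at most
$2e^{-n\epsilon^2/8}$. On it, Lemma~\ref{lem:beta}(a) gives
$Q_{a,n}(z)\ge Q_{a,n}(\hat\mu_{a,n})\ge cn^{-K}$. These terms have summable
expectations.

For $v<z$, the Chernoff bound gives $\Pr(\hat\mu_{a,n}=v)\le e^{-nd(v,\mu_a)}$. Also,
$d(v,\mu_a)\ge d(v,z)+d(z,\mu_a)\ge d(v,z)+2\epsilon^2$ and $d(v,z)\le d(0,z)$. By
Lemma~\ref{lem:beta}(a), the at most $n$ possible values $v<z$ contribute at most
\[
Cn^{Kp'+1}\exp\big(n(p'-1)d(0,z)-2n\epsilon^2\big)
\]
to the expectation of the $n$th term. This is summable when $p'>1$ is close to $1$.

The variables $Y_1,Y_2$ are independent, and $L$ has all moments. By H\"older's
inequality, $\E(LY_1Y_2)^p<\infty$ for some $p\in(1,2)$.

\emph{Step 2: saturation of the optimal arms.} For $t\ge N$, consider the event that
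$\theta_{a,t}\ge\mu_a-\epsilon$ for $a=1,2$, and that
$|\theta_{i,t}-\mu_i|\le\epsilon$ for every saturated arm $i$. By~\eqref{eq:sat}, its
probability given $\cG_t$ is at least $2^{-N}/(Y_1Y_2)$. It is at least $2^{-N}$ if
arms $1$ and $2$ are both saturated. On this event, Lemma~\ref{lem:global} shows that,
for each $a$, the set consisting of $a$ and the unsaturated arms has mass at least
$\epsilon$.

Put $c_1=\epsilon2^{-N}$, and let $\tau$ be the first round $t\ge N$ in which both
optimal arms are saturated. For $N\le t<\tau$, an unsaturated arm is played with
conditional probability at least $c_1/(Y_1Y_2)$. After $NL$ such plays, every arm is
saturated. Given $\cT$, the variable $\tau-N$ is therefore stochastically dominated
by a sum of $NL$ geometric variables with mean $Y_1Y_2/c_1$. So
$\E[\tau^2\mid\cT]\le C(LY_1Y_2)^2$. The conditional Jensen inequality gives
$\E\tau^p<\infty$.

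\emph{Step 3: linear growth.} Let $\chi_s$ indicate that $s<\tau$, or that round $s$
plays arm $a$ or an unsaturated arm. By Step~2, $\E[\chi_s\mid\cG_s]\ge c_1$. By the
Azuma--Hoeffding inequality, $\sum_{s<t}\chi_s\ge c_1t/2$ except with probability
$Ce^{-ct}$. On the other hand, $\sum_{s<t}\chi_s\le\tau+NL+k_a(t)$. Hence
\[
\Pr(k_a(t)<c_1t/4)\le Ce^{-ct}+\Pr(\tau+NL>c_1t/4)\le Ct^{-p}.
\]
Take $c_0=\min\{c_1/4,x_1^*,x_2^*\}$. Finally, \eqref{eq:hoef} and~\eqref{eq:subg}
give $\Pr(w_t>s,\ \min_ak_a(t)\ge c_0t)\le Ce^{-cts^2}$ for all $s>0$. The bounds on
$\E w_t^2$ and $\Pr(G_t^c)$ follow.\qed

\section*{Appendix B}

\textbf{Proof of Lemma~\ref{lem:simple}.} On $G_t$, every saturated arm $i\ge3$ has
$q_{i,t}\le\frac12$ by~\eqref{eq:sat}. So on $G_t\setminus A_t$, some unsaturated arm
has $q_{i,t}>\frac12$. Given $\cH_t$, with probability at least $2^{-N}$, this arm is a
challenger and no saturated arm is. By Lemma~\ref{lem:local}(b), an unsaturated arm is
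then played with probability at least $c$. Thus
$\sum_t\Pr(G_t\setminus A_t)\le C\,\E L$. With Lemma~\ref{lem:linear}, we get
$\sum_t\Pr(A_t^c)<\infty$.

On $A_t$, arm $i$ is the only challenger with conditional probability at least
$2^{-N}q_{i,t}$. Lemma~\ref{lem:local}(b) now gives the second assertion. Arm $i$ is
played at most once at each value of its play count. Hence every nonnegative
$\cT$-measurable sequence $\phi(n)$ satisfies
\begin{equation}\label{eq:charge}
\E\sum_{t\ge1}\1_{A_t}\,q_{i,t}\,\phi(k_i(t))\le C\,\E\sum_{n\ge0}\phi(n).
\end{equation}
Also, by Lemma~\ref{lem:beta}(a), there is $C_0\ge1$ such that
\begin{equation}\label{eq:qlow}
q_{j,t}\ge ce^{-C_0k_j(t)}\quad\text{on $G_t$, for all }j\in\cS .
\end{equation}

Suppose that $A_t$ holds but the round is not simple. Ties $u_{i,t}=0$ have
probability zero. So either $u_{i,t}>\delta$ for some $i\in\cS$, or $u_{i,t}>0$ and
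$u_{j,t}>-\epsilon$ for two distinct arms $i,j\in\cS$. For real $v\ge0$, let
\[
\phi(v)=\1\{v<L\}+2\exp\big(-v\min\{\epsilon\delta,\epsilon^2/2\}\big).
\]
Given $\cH_t$, the first event has probability at most $q_{i,t}\phi(k_i(t))$, by
Lemma~\ref{lem:beta}(b). The second has probability at most $q_{i,t}\phi(k_j(t))$, by
independence and~\eqref{eq:sat}.

To bound the latter, put $\gamma=\epsilon^2/(2C_0)<1$. If $k_i(t)<L$ or
$k_j(t)\ge\gamma k_i(t)$, then $\phi(k_j(t))\le3\phi(\gamma k_i(t))$. Otherwise,
\eqref{eq:sat} and~\eqref{eq:qlow} give
$q_{i,t}\le2e^{-C_0k_j(t)}\le Cq_{j,t}$. In every case,
\[
q_{i,t}\phi(k_j(t))\le3q_{i,t}\phi(\gamma k_i(t))+Cq_{j,t}\phi(k_j(t)).
\]
Since $\E L<\infty$, all these bounds have finite expected sums
by~\eqref{eq:charge}.\qed

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:sub}.} By Lemma~\ref{lem:simple},
\begin{equation}\label{eq:tilde}
\sum_{t\ge1}\E|x_{i,t}-\tilde x_{i,t}|<\infty\qquad(i\ge3).
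\end{equation}
If $i\notin\cS$, then $\tilde x_{i,t}=0$, which proves the first claim. Now fix
$i\in\cS$. We abbreviate $k_i(t),\hat\mu_{i,n},Z_{i,n},d(\mu_i,\xi_i)$ to
$k(t),\hat\mu_n,Z_n,d_i$, and put $B_t=A_t\cap\{k(t)\ge L\}$.

\emph{Step 1: the order of $k(t)$.} We have
$\E[\tilde x_{i,t}\mid\cH_t]\le\1_{A_t}q_{i,t}$. By~\eqref{eq:sat}, this is at most
$2/T$ when $k(t)\ge\max\{L,2\epsilon^{-2}\log T\}$. So~\eqref{eq:tilde} gives
$\E k(T+1)=O(\log T)$. By Lemma~\ref{lem:simple} and summation over dyadic blocks,
\begin{equation}\label{eq:qsum}
\sum_{t\le T}\E[\1_{A_t}q_{i,t}]=O(\log T),\qquad
\sum_{t\ge1}t^{-1/3}\,\E[\1_{A_t}q_{i,t}]<\infty .
\end{equation}
Next let $M=(\log T)/(2C_0)$. By~\eqref{eq:charge} and~\eqref{eq:qlow},
\[
T\Pr(k(T)<M)\le\sum_{t\le T}\Pr(k(t)<M)\le C+C\sum_{n<M}e^{C_0n}\le C\sqrt T .
\]
Combining these bounds with the exponential tail of $L$ and Jensen's inequality, we
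obtain, for $t\ge3$,
\begin{equation}\label{eq:order}
\begin{gathered}
\Pr(k(t)<c\log t)\le Ct^{-1/2},\qquad \Pr(k(t)<L)\le Ct^{-c},\\
\E\log(k(t)+1)=\log\log t+O(1).
\end{gathered}
\end{equation}

\emph{Step 2: the posterior evidence.} Define
$I_n=nd(\hat\mu_n,\xi_i)+\rho_i\log(n+1)$. Its first term is the maximal
log-likelihood minus the log-likelihood at $\xi_i$. The maximal likelihood does not
increase with $n$, so $I_{n+1}\le I_n+C$. Also $I_0=0$. We claim that
\begin{align}
\E I_{k(t)}&=d_i\,\E k(t)+\rho_i\log\log t+O(1),\label{eq:wald}\\
q_{i,t}+t^{-2}&\asymp e^{-I_{k(t)}}+t^{-2}\quad\text{on }B_t.\label{eq:rate}
\end{align}

If $\mu_i=0$, then $nd(\hat\mu_n,\xi_i)=nd_i$, and~\eqref{eq:wald} follows
from~\eqref{eq:order}. If $\mu_i>0$, then
\[
nd(\hat\mu_n,\xi_i)=nd_i+Z_n\log\frac{\mu_i(1-\xi_i)}{\xi_i(1-\mu_i)}
+nd(\hat\mu_n,\mu_i),
\]
and $0\le nd(\hat\mu_n,\mu_i)\le CZ_n^2/n\le Cn$ for $n\ge1$. The process $Z_{k(t)}$
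is a martingale for the history filtration, with mean zero and
$\E Z_{k(t)}^2\le\E k(t)\le C\log t$. At $n=k(t)$, the last term of the display thus
has expectation at most
\[
\frac{C\,\E Z_{k(t)}^2}{c\log t}+C\log t\,\Pr(k(t)<c\log t)=O(1).
\]
With~\eqref{eq:order}, this proves~\eqref{eq:wald}.

For~\eqref{eq:rate}, let $n=k(t)$. If $n\le t^{1/3}$, then
$n|d(\hat\mu_n,\xi_{i,t})-d(\hat\mu_n,\xi_i)|\le C$, so $q_{i,t}\asymp e^{-I_n}$ by
Lemma~\ref{lem:beta}(b). If $n>t^{1/3}$, then $q_{i,t}$ and $e^{-I_n}$ are both at most
$Ce^{-cn}\le Ct^{-2}$.

\emph{Step 3: the upper bound on $\E k(T+1)$.} Let $\Psi_n=\log(T+e^{I_n})$. Since
$I_{n+1}\le I_n+C$, we have $\Psi_{n+1}-\Psi_n\le C\min\{1,e^{I_n}/T\}$. Therefore
\[
\E I_{k(T+1)}\le\E\Psi_{k(T+1)}
\le\log(T+1)+C\sum_{t\le T}\E\big[x_{i,t}\min\{1,e^{I_{k(t)}}/T\}\big].
\]
Rounds with $k(t)<L$ contribute at most $\E L$ to the sum. In the other rounds,
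replace $x_{i,t}$ by $\tilde x_{i,t}$, at total cost $O(1)$. By~\eqref{eq:rate}, the
$t$th term is then at most $C/T+Ct^{-2}$. Hence $\E I_{k(T+1)}\le\log T+C$.
By~\eqref{eq:wald}, the difference $g(T):=n_i(T)-\E k(T+1)$ is bounded below.

\emph{Step 4: the lower bound on $\E k(T+1)$.} For $T<t\le2T$, let $\tilde I_t$ equal
$I_{k(t)}$ on $B_t$ and $\log T$ elsewhere. By~\eqref{eq:rate},
Lemma~\ref{lem:simple} and Step~3,
\[
\sum_{T<t\le2T}\E e^{-\tilde I_t}\le C+C\,\E[k(2T+1)-k(T+1)]\le C(1+[g(T)]_+).
\]
Jensen's inequality gives
\[
\frac1T\sum_{T<t\le2T}\E\tilde I_t\ge\log T-\log(1+[g(T)]_+)-C .
\]
We have $\tilde I_t-I_{k(t)}\le C\1_{B_t^c}\log T$. By Lemma~\ref{lem:simple}
and~\eqref{eq:order}, the average of $\Pr(B_t^c)$ over these rounds is $O(T^{-c})$.
So, by~\eqref{eq:wald}, the left side above is at most
$d_i\E k(2T+1)+\rho_i\log\log T+C$. We conclude that
\[
d_i\,g(2T)\le\log(1+[g(T)]_+)+C .
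\]
The right side is at most $\frac12d_i[g(T)]_++C$. Hence $g$ is bounded above along the
powers of two. Since $\E k(T+1)$ is nondecreasing and $n_i$ varies by $O(1)$ on each
dyadic block, $g$ is bounded above everywhere. Thus $\E k(T+1)=n_i(T)+O(1)$.

\emph{Step 5: the overshoot.} On $B_t$, write $n=k(t)$ and $z=\xi_{i,t}$. The function
$\omega_t$ is Lipschitz and bounded below. Lemma~\ref{lem:beta}(b)
and~\eqref{eq:moments} therefore give
\begin{align*}
\E[\tilde x_{i,t}\mid\cH_t]&=\omega_t(z)q_{i,t}\big(1+O(1/n)\big),\\
\E[\tilde x_{i,t}(\theta_{i,t}-z)\mid\cH_t]
&=\omega_t(z)q_{i,t}\Big(\frac{z(1-z)}{n(z-\hat\mu_n)}+O(n^{-2})\Big).
\end{align*}
Since $|z-\xi_i|\le Ct^{-1/3}$, it follows that
\[
\Big|\E\Big[\tilde x_{i,t}\Big(\theta_{i,t}-\xi_i-\frac{\kappa_i}{n+1}\Big)
\Bigm|\cH_t\Big]\Big|
\le Cq_{i,t}\Big(\frac1{n^2}+\frac{|\hat\mu_n-\mu_i|}n+t^{-1/3}\Big).
\]
On $A_t\setminus B_t$, the left side is at most $Cq_{i,t}$, and off $A_t$ it is zero.
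These errors have a finite expected sum, by~\eqref{eq:charge}, \eqref{eq:qsum},
$\E L<\infty$ and $\E|\hat\mu_n-\mu_i|\le n^{-1/2}$. Using~\eqref{eq:tilde} and
then~\eqref{eq:order}, we obtain
\[
\sum_{t\le T}\E[x_{i,t}(\theta_{i,t}-\xi_i)]
=\kappa_i\,\E\sum_{n<k(T+1)}\frac1{n+1}+O(1)=\kappa_i\log\log T+O(1).
\]
This completes the proof.\qed

\section*{Appendix C}

\textbf{Proof of Lemma~\ref{lem:optimal}.} Let $y_1$ be a smooth function on $[0,1]^2$
that equals $(\theta_2-\eta)/(\theta_2-\theta_1)$ on $\cN$, and let $y_2=1-y_1$. At the
point $(\mu_1,\mu_2)$,
\begin{equation}\label{eq:deriv}
y_a=x_a^*,\qquad\partial_1y_1=x_1^*/D,\qquad\partial_2y_2=-x_2^*/D .
\end{equation}
Write $y_{a,t}=y_a(\theta_{1,t},\theta_{2,t})$. Let $E_t$ be the event that $A_t$ holds
and $u_{i,t}<0$ for all $i\ge3$. On $E_t$, we have $x_{a,t}=y_{a,t}$. Put
$J_T=\sum_{t\le T}\1_{E_t^c}$. By Lemma~\ref{lem:simple} and~\eqref{eq:qsum},
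\begin{equation}\label{eq:J}
\E J_T=O(\log T),\qquad\sum_{t\ge1}t^{-1/3}\Pr(E_t^c)<\infty .
\end{equation}

\emph{Step 1: the play counts.} Let
\[
W_T=\Big|\sum_{t\le T}\big(\1\{i(t)=a\}-x_{a,t}\big)\Big|+\sum_{t\le T}|y_{a,t}-x_a^*| .
\]
The first sum is a martingale with bounded increments. By Lemma~\ref{lem:linear},
$\|y_{a,t}-x_a^*\|_2\le C\|w_t\|_2\le Ct^{-1/2}$. Hence
\begin{equation}\label{eq:count}
|k_a(T+1)-x_a^*T|\le W_T+CJ_T,\qquad\|W_T\|_2=O(\sqrt T).
\end{equation}
This proves the first claim. For the second, we split $\theta_{a,t}-\mu_a$ into the
sampling error $\theta_{a,t}-m_{a,t}$ and the estimation error $m_{a,t}-\mu_a$.

\emph{Step 2: the sampling error.} Replacing $x_{a,t}$ by $y_{a,t}$ changes
$\E[x_{a,t}(\theta_{a,t}-m_{a,t})]$ by at most $C\Pr(G_t^c)+Ct^{-1/3}\Pr(E_t^c)$,
which is summable. Now expand $y_a$ around $(m_{1,t},m_{2,t})$. Given $\cF_{t-1}$, the
two samples are independent, so the cross term has mean zero. On the event that
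$k_1(t),k_2(t)\ge c_0t$, their third absolute central moments are $O(t^{-3/2})$
by~\eqref{eq:subg}. On that event,
\begin{align*}
\E[y_{a,t}(\theta_{a,t}-m_{a,t})\mid\cF_{t-1}]
&=\partial_ay_a(m_{1,t},m_{2,t})\,\frac{m_{a,t}(1-m_{a,t})}{k_a(t)+\alpha+\beta+1}
+O(t^{-3/2})\\
&=\partial_ay_a(\mu_1,\mu_2)\,\frac{\mu_a(1-\mu_a)}{x_a^*t}+e_t,
\end{align*}
where
\[
|e_t|\le C\Big(t^{-3/2}+\frac{|m_{1,t}-\mu_1|+|m_{2,t}-\mu_2|}t
+\frac{|k_a(t)-x_a^*t|}{t^2}\Big).
\]
This bound has expectation $O(t^{-3/2})$ by Lemma~\ref{lem:linear} and Step~1. The
complementary event has probability $O(t^{-p})$. By~\eqref{eq:deriv},
\begin{equation}\label{eq:sampling}
\begin{aligned}
\sum_{t\le T}\sum_a\E[x_{a,t}(\theta_{a,t}-m_{a,t})]
&=\frac{\mu_1(1-\mu_1)-\mu_2(1-\mu_2)}{D}\log T+O(1)\\
&=(\mu_1+\mu_2-1)\log T+O(1).
\end{aligned}
\end{equation}

\emph{Step 3: the estimation error.} Let $k=k_a(T+1)$. We may replace $x_{a,t}$ by
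$\1\{i(t)=a\}$ inside the expectation. Indexing by the play count then gives
\begin{equation}\label{eq:reindex}
\sum_{t\le T}\E[x_{a,t}(m_{a,t}-\mu_a)]
=\E\sum_{n<k}\frac{\alpha-(\alpha+\beta)\mu_a}{n+\alpha+\beta}
+\E\sum_{n<k}\frac{Z_{a,n}}{n+\alpha+\beta}.
\end{equation}
We have $c_0T\le k\le T$ with probability $1-O(T^{-p})$. So the first term is
$(\alpha-(\alpha+\beta)\mu_a)\log T+O(1)$.

The second term would be zero if $k$ were replaced by the constant
$\lceil x_a^*T\rceil$. Let $M_T=\sup_{n\ge c_0T}|\hat\mu_{a,n}-\mu_a|$.
By~\eqref{eq:count}, this replacement changes the term by at most
\[
T\Pr(k<c_0T)+\E[(1+W_T)M_T]+C\,\E[J_TM_T].
\]
The first summand is $O(1)$ by Lemma~\ref{lem:linear}. The second is $O(1)$ by the
Cauchy--Schwarz inequality, because~\eqref{eq:hoef} gives $\|M_T\|_2=O(T^{-1/2})$. For
the third, $\E[J_TM_T]\le T^{-1/3}\E J_T+T\Pr(M_T>T^{-1/3})=O(1)$.

Summing~\eqref{eq:reindex} over $a$ and adding~\eqref{eq:sampling}, the coefficient of
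$\log T$ is
\[
2\alpha-(\alpha+\beta)(\mu_1+\mu_2)+\mu_1+\mu_2-1=b ,
\]
and the remainder is $O(1)$.\qed

\section*{Appendix D}

\textbf{Proof of Theorem~\ref{thm:clt}.} We keep the notation of Appendix~C. On $E_t$,
\[
\eta-x_t\cdot\mu=\sum_ay_{a,t}(\theta_{a,t}-\mu_a)
=\sum_ax_a^*(\theta_{a,t}-\mu_a)+O(w_t^2).
\]
The martingale $\sum_{t\le T}(\theta_{a,t}-m_{a,t})$ has second moment $O(\log T)$. By
Lemma~\ref{lem:linear} and~\eqref{eq:J}, $\widehat V(T)$ therefore differs from
$\sum_{t\le T}\sum_ax_a^*(m_{a,t}-\mu_a)$ by $O(\log T)$ in $L^1$.

On the event $k_a(t)\ge c_0t$,
\[
\Big|x_a^*(m_{a,t}-\mu_a)-\frac{Z_{a,k_a(t)}}t\Big|
\le\frac Ct+\frac{C\,|Z_{a,k_a(t)}|\,|k_a(t)-x_a^*t|}{t^2}.
\]
We have $|Z_{a,k_a(t)}|\le t$ and $\E Z_{a,k_a(t)}^2\le t$. By~\eqref{eq:J}
and~\eqref{eq:count}, the right side has expectation $O(t^{-1}\log(t+1))$. The left
side is bounded, and the complementary event has probability $O(t^{-p})$. Define
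\[
\zeta_s=\1\{i(s)\le2\}(X_s-\mu_{i(s)}),\qquad h_{s,T}=\sum_{t=s+1}^T\frac1t,\qquad
U_T=\sum_{s<T}h_{s,T}\zeta_s .
\]
Since $\sum_aZ_{a,k_a(t)}=\sum_{s<t}\zeta_s$, we have shown that
$\E|\widehat V(T)-U_T|=O(\log^2T)$.

The $\zeta_s$ are martingale differences bounded by $1$. The weights satisfy
$h_{s,T}\le\log T$ and $\sum_sh_{s,T}^2\sim T\int_0^1\log^2v\,dv=2T$. Moreover,
\[
\E[\zeta_s^2\mid\cF_{s-1}]=\sum_a\E[x_{a,s}\mid\cF_{s-1}]\,\mu_a(1-\mu_a),
\]
and Appendix~C gives $\sum_{s\le T}\E|x_{a,s}-x_a^*|=O(\sqrt T)$. So the conditional
variances of the increments of $U_T/\sqrt T$ have a sum that tends to $2\sigma^2$ in
$L^1$, and the increments tend to zero uniformly. Under these two conditions, the
martingale central limit theorem~\cite[Corollary~3.1]{hall} shows that $U_T/\sqrt T$
converges to a centered normal law with variance $2\sigma^2$. The same then holds for
$\widehat V(T)/\sqrt T$.

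The sequence $U_T/\sqrt T$ is bounded in $L^2$, hence uniformly integrable. Therefore
$\E[\pm U_T]_+/\sqrt T\to\sigma/\sqrt\pi$. Finally, by~\eqref{eq:lagr} and
Lemma~\ref{lem:sub}, $\widehat R(T)+\lambda\widehat V(T)$ is nonnegative with mean
$O(\log T)$. Both asymptotic formulas follow.\qed

\end{document}
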